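\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Lemma}{\textbf{Lemma}}

\begin{document}

\title{How Much Injection Defeats Channel Probing? Thresholds for STEEP and for Interactive Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Secret-message transmission by echoing encrypted probes (STEEP) has a positive secrecy rate against a passive Eve with independent receiver noise, however weak that noise is. This paper asks how strong a signal Eve must add to Bob's probes to make secrecy impossible. We consider static probing channels from Alice to Bob, an unlimited authenticated public channel, and an Eve who knows what she injects. For scalar Gaussian channels, let $r$ be Eve's mean squared error on a Gaussian probe. The threshold power for one-round-trip protocols is exactly $r$, and STEEP attains it. The threshold for arbitrary interactive protocols is also found exactly. It equals $4r$ whenever Eve's signal-to-noise ratio is at least one, does not depend on Bob's noise, and is attained with one more public message than STEEP uses. These thresholds hold against all injections, including non-Gaussian ones computed from Eve's observation of a whole packet. For binary symmetric channels with error rates $p$ at Bob and $q$ at Eve, the threshold fraction of flipped bits is exactly $q$ for one round trip. For arbitrary protocols it is determined within a factor of four, exactly for $p=0$, and asymptotically, as $4q(1-p)/p$, when $q\to0$ with $p>0$ fixed.
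\end{abstract}

\section{Introduction}

One-way transmission over a Gaussian or binary symmetric wire-tap channel gives no secrecy when Eve's channel is the stronger one \cite{Wyner,CK}. Maurer \cite{Maurer} and Ahlswede and Csisz\'ar \cite{AC} showed that public discussion removes this obstacle. Hua's scheme STEEP \cite{Hua}, like the related protocol in \cite{HV}, does so in a single round trip. Alice sends random probes, and Bob returns what he received with a secret sequence added to it. For a static Gaussian probing channel, the secrecy rate approaches $\log(1+\phi)$ bits per complex sample, where
\begin{equation}\label{eq:phi}
\phi=\frac{\texttt{SNR}_{B,A}}{1+\texttt{SNR}_{E,A}}
\end{equation}
and $\texttt{SNR}_{B,A}$ and $\texttt{SNR}_{E,A}$ are the signal-to-noise ratios of Bob and Eve during probing. The only thing asked of Eve is that her copy of the probes be noisy.

That guarantee concerns a passive Eve. The return channel can be authenticated, but the probes are uncoded, and a weak signal added to them looks like noise to Alice and Bob. Eve knows that signal and can subtract it from the echo. This raises the question studied here. What is the weakest injection that makes secrecy impossible, and does STEEP lose anything by using only one round trip?

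Let $\texttt{INR}$ be the ratio of the injected power to the noise power at Bob. For a static scalar Gaussian probing channel from Alice to Bob with $\texttt{SNR}_{E,A}\geq1$, assisted by an unlimited authenticated public channel, we prove that the threshold is
\begin{equation}\label{eq:headline}
\texttt{INR}^*=\begin{cases}\phi,&\text{for one round trip},\\ 4\phi,&\text{for unrestricted interaction}.\end{cases}
\end{equation}
Below the threshold, one protocol has a positive secrecy rate against every injection. Above it, no protocol of the class can deliver even one secret bit with vanishing error and leakage. So STEEP has the best threshold of all one-round-trip protocols. One more public message raises the threshold by 6 dB, and further messages do not raise it. We also find the exact thresholds for $\texttt{SNR}_{E,A}<1$. For digital channels, the gain from the extra message can be arbitrarily large.

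The closest earlier work is by Hayashi \cite{Hayashi}, who studied an injected noise that is known to Eve, i.i.d., and independent of the probes. His Lemma 3 shows, in the present notation, that reverse reconciliation of Gaussian probes has an advantage over a Gaussian injection exactly when $\texttt{INR}<\phi$. Unlike that lemma, \eqref{eq:headline} covers all probe distributions and all injections, and it shows that secrecy survives up to four times that power. Rahman and Hua \cite{RH} find a positive rate for multi-antenna STEEP under any finite jamming power. Unlike the Eve in that analysis, whose estimate is formed from her received signals alone, the Eve in this paper also uses her own jamming samples. Thresholds for advantage distillation are known for certain binary \cite{GW} and Gaussian \cite{Nav} sources that arise in quantum key distribution. Unlike those sources, ours is neither i.i.d. nor known to the users. The techniques borrowed from these and other works are credited where they are used.

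Section \ref{sec:model} gives the model, and section \ref{sec:one} treats one round trip. Section \ref{sec:sift} describes how the extra message is used. Sections \ref{sec:analog} and \ref{sec:digital} treat unrestricted protocols over analog and digital channels respectively.

\section{Channel Probing Under Injection}\label{sec:model}

For analog channels, we start from the model in \cite{Hua} with static and publicly known gains. We divide Bob's signal by his channel gain, and reduce Eve's antennas to one by a unit-gain matched filter. With an injection $j(k)$, Bob and Eve receive
\begin{align}
y(k)&=x(k)+j(k)+w_B(k),\\
z(k)&=x(k)+w_E(k),
\end{align}
for $k=1,\cdots,n$. The noises are independent white Gaussian sequences with variances $\sigma^2>0$ and $t>0$ respectively. The vectors of probes and of injections must satisfy $\|\mathbf{x}\|^2\leq nP$ and $\|\mathbf{j}\|^2\leq n\Lambda$, and we call $\Lambda$ Eve's budget. All samples are real. For complex samples the thresholds are the same and the rates are doubled. Let
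\begin{equation}
\kappa=\frac{P}{P+t},\qquad r=\frac{Pt}{P+t}.
\end{equation}
Here $r$ is Eve's mean squared error on a Gaussian probe, denoted by $r_{\Delta x_A}$ in \cite{Hua}. Also $\texttt{SNR}_{E,A}=P/t$, $\phi=r/\sigma^2$ and $\texttt{INR}=\Lambda/\sigma^2$.

For digital channels, we write bits as $\pm1$, so that
\begin{equation}
y(k)=x(k)j(k)w_B(k),\qquad z(k)=x(k)w_E(k).
\end{equation}
The noises are independent i.i.d. sequences, equal to $-1$ with probabilities $p\in[0,\frac12)$ and $q\in(0,\frac12)$ respectively. Eve may set $j(k)=-1$ in at most $n\Lambda$ positions. Products of binary vectors are entrywise. We write $f$ for the binary entropy function, $p*q$ for $p+q-2pq$, and $\log$ for $\log_2$.

Alice and Bob know $\Lambda$ and the channel parameters, and have independent private randomness. They may exchange any finite number of messages, possibly real-valued, over a noiseless authenticated public channel. The transcript is denoted by $F$. Only Alice sends probes. She sends them in one or more packets, each depending on her randomness and the transcript so far. A \emph{one-round-trip} protocol has one packet followed by one public message, which is from Bob.

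Eve knows the protocol. She chooses the injection for a packet from her own randomness, all she has seen before, and her observation of that entire packet. We call her \emph{delayed} if $j(k)$ may depend on $\mathbf{z}$ only through $z(1),\cdots,z(k-1)$. Her final data set $\mathcal{E}$ consists of her randomness, $\mathbf{z}$, $\mathbf{j}$ and $F$.

Bob has a uniform message $M$ of $\lfloor nR\rfloor$ bits. The rate $R$ is \emph{achievable at budget $\Lambda$} if there are protocols for which, as $n\to\infty$ and uniformly over all attacks within the budget, Alice's error probability and the total variation distance between $P_{M,\mathcal{E}}$ and $P_MP_{\mathcal{E}}$ both tend to zero. Let $\Lambda^*$ be the supremum of the budgets at which some positive rate is achievable. Define $\Lambda_1^*$ in the same way for one-round-trip protocols, and $\Lambda_d^*$ for unrestricted protocols against a delayed Eve.

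We use the following conventions. In achievability proofs, ``w.h.p.'' (with probability tending to one) and convergence in probability are uniform over attacks. Gaussian probes are drawn with a variance slightly below $P$, and are replaced by zero in the vanishingly rare event that $\|\mathbf{x}\|^2>nP$. Since our formulas are continuous in $P$, we still write $P$ for that variance. In converse proofs, $M$ is only the first bit of the message. It also suffices there to give an attack that meets the budget w.h.p., because stopping it when the budget runs out changes the joint distribution by $o(1)$ in total variation.

We will need one standard fact \cite{Maurer,AC}:

(PD) If the data of Alice and Bob are independent given some variable $U$, then after a public discussion they are independent given $U$ and the transcript.

\section{Threshold for One Round Trip}\label{sec:one}

\begin{Theorem}\label{T1}
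In the model of section \ref{sec:model}, $\Lambda_1^*=r$ for analog channels and $\Lambda_1^*=q$ for digital channels. For $\Lambda<\Lambda_1^*$, STEEP with a random codebook published along with the echo achieves every rate below, respectively,
\begin{equation}\label{eq:rates}
\frac12\log\frac{\sigma^2+r}{\sigma^2+\Lambda}\quad\text{and}\quad f(p*q)-f(p*\Lambda).
\end{equation}
\end{Theorem}

\subsection{Discussion of Theorem \ref{T1}}

For $\Lambda=0$, \eqref{eq:rates} gives the two rates in \cite{Hua}. The converse shows that no constellation, no code on the probes and no nonlinear echo tolerates more injection than STEEP does.

The attack adapts the symmetrization argument for arbitrarily varying channels \cite{CN}. Eve invents a second Alice who is consistent with her observation. She does not have to transmit the probes of the second Alice, but only their deviation from her own estimate. This is why the attack costs $r$ instead of $P$.

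\subsection{Proof of Theorem \ref{T1}}

\subsubsection{Analysis of the attack}
Let $a$ be all of Alice's randomness, so that $\mathbf{x}=\mathbf{x}(a)$. Eve draws $a'$ from the conditional distribution of $a$ given $\mathbf{z}$. Then $(a,a',\mathbf{z})$ and $(a',a,\mathbf{z})$ have the same distribution.

In the analog case she injects $\mathbf{j}=\mathbf{x}(a')-\kappa\mathbf{z}$. This vector is distributed as $(1-\kappa)\mathbf{x}-\kappa\mathbf{w}_E$, so its power is w.h.p. at most $(1-\kappa)^2P+\kappa^2t+o(1)=r+o(1)$. Bob receives
\begin{equation}
\mathbf{y}=\mathbf{x}(a)+\mathbf{x}(a')-\kappa\mathbf{z}+\mathbf{w}_B.
\end{equation}
In the digital case she injects $\mathbf{j}=\mathbf{x}(a')\mathbf{z}$, which is distributed as $\mathbf{w}_E$. Bob then receives $\mathbf{y}=\mathbf{x}(a)\mathbf{x}(a')\mathbf{z}\mathbf{w}_B$.

In both cases $\mathbf{y}$ is symmetric in $a$ and $a'$. The transcript depends only on $\mathbf{y}$, $M$ and Bob's randomness. Hence $(a,M,F)$ and $(a',M,F)$ have the same distribution, and Eve decodes as reliably as Alice by running Alice's decoder with $a'$. This proves $\Lambda_1^*\leq r$ and $\Lambda_1^*\leq q$ respectively.

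\subsubsection{Analysis of analog STEEP}
With i.i.d. Gaussian probes,
\begin{equation}\label{eq:Delta}
\mathbf{x}=\kappa\mathbf{z}+\boldsymbol{\Delta},\qquad \boldsymbol{\Delta}\sim\mathcal{N}(0,r\mathbf{I}_n),
\end{equation}
where $\boldsymbol{\Delta}$ is independent of $\mathbf{z}$ and Eve's randomness, and hence of $\mathbf{j}$. After the probing, Bob draws $2^{\lfloor nR'\rfloor}$ codewords for each message, with i.i.d. $\mathcal{N}(0,S)$ entries. He picks a codeword $\mathbf{s}$ of $M$ at random and publishes the codebook and $\mathbf{y}+\mathbf{s}$.

Eve can subtract $\kappa\mathbf{z}+\mathbf{j}$. Her data are thus equivalent to the codebook, $\mathbf{s}+\boldsymbol{\Delta}+\mathbf{w}_B$, and variables independent of these and $M$. Her effective channel is therefore the same Gaussian channel under every attack. The soft-covering lemma \cite{HanVerdu,Cuff} states that if an i.i.d. codebook has a rate above the mutual information of a memoryless channel, then the expected total variation distance between its output distribution and the i.i.d. output distribution tends to zero. Applied to each message, it gives secrecy when $R'>\frac12\log(1+S/(\sigma^2+r))$.

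Alice subtracts $\mathbf{x}$ and obtains $\mathbf{s}+\boldsymbol{\nu}$. Here $\boldsymbol{\nu}=\mathbf{j}+\mathbf{w}_B$ is independent of the codebook, and its power is w.h.p. at most $N_0+o(1)$ with $N_0=\sigma^2+\Lambda$. Let $D_0=SN_0/(S+N_0)$ and $\delta>0$. She looks for a unique codeword $\mathbf{s}'$ with $\|\mathbf{s}'\|^2\geq n(S-\delta)$ and
\begin{equation}
\Big\|\mathbf{s}'-\frac{S}{S+N_0}(\mathbf{s}+\boldsymbol{\nu})\Big\|^2\leq n(D_0+\delta).
\end{equation}
The true codeword passes w.h.p. This ball has volume at most $(2\pi e(D_0+\delta))^{n/2}$, and the norm condition bounds the Gaussian density. So any other codeword passes with probability at most $(e^{\delta/S}(D_0+\delta)/S)^{n/2}$. With $\delta$ small, decoding is reliable when $R+R'<\frac12\log(1+S/N_0)$. Letting $S\to\infty$ gives the first rate in \eqref{eq:rates}.

\subsubsection{Analysis of digital STEEP}
Now the probes and codewords are uniform, and Bob echoes $\mathbf{y}\mathbf{s}$. Since $\mathbf{w}_E$ is independent of $(\mathbf{z},\mathbf{j})$, Eve's effective observation is $\mathbf{s}\mathbf{w}_B\mathbf{w}_E$. Soft covering gives secrecy when $R'>1-f(p*q)$. Alice has $\mathbf{s}\mathbf{j}\mathbf{w}_B$, which is w.h.p. within Hamming distance $n(p*\Lambda+\delta)$ of $\mathbf{s}$. Any other codeword is that close with probability at most $2^{-n(1-f(p*\Lambda+\delta))}$. So $R+R'<1-f(p*\Lambda)$ suffices, and Theorem \ref{T1} follows.

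\section{Secret Messages from Sifted Probes}\label{sec:sift}

To pass the threshold of Theorem \ref{T1}, we let Alice speak once after the probing. The users first apply a random symmetry of the channel, which Eve could not know when she injected. They then reduce their samples to symbols $A_i,B_i\in\{-1,0,1\}$, $i=1,\cdots,N$, where $0$ means ``discard''. The next lemma is a form of the usual reconciliation and privacy amplification that needs no knowledge of the attack.

\begin{Lemma}\label{L1}
Let $\mathcal{G}$ be a variable that includes all of Eve's data so far. Suppose that the pairs $(A_i,B_i)$ are independent given $\mathcal{G}$, and that $M$ is independent of all these variables. Let
\begin{align}
\epsilon_i&=\Pr(A_iB_i=-1|\mathcal{G}),\\
\gamma_i&=2\min_{b=\pm1}\Pr(A_i=B_i=b|\mathcal{G}).
\end{align}
Suppose that w.h.p. $\frac1N\sum_i\epsilon_i\leq\epsilon$ and $\frac1N\sum_i\gamma_i\geq\gamma$, for constants $\epsilon<\frac12$ and $\gamma>f(\epsilon)$. If Alice announces all $|A_i|$, then one reply from Bob achieves any rate $R<\gamma-f(\epsilon)$ in bits per pair.
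\end{Lemma}

\begin{IEEEproof}
Bob sets $K_i=1$ if $A_i\neq0$ and $B_i=-1$, and $K_i=0$ otherwise. He draws uniform binary matrices $\mathbf{H}_1$ and $\mathbf{H}_2$ with $N$ columns, and with $\lceil N(f(\epsilon+\delta)+\delta)\rceil$ and $\lfloor NR\rfloor$ rows. He publishes them along with all $|B_i|$, $\mathbf{H}_1K$ and $M\oplus\mathbf{H}_2K$.

Alice sets $K_i'=1$ if $B_i\neq0$ and $A_i=-1$, and $K_i'=0$ otherwise. Then $K_i'\neq K_i$ exactly when $A_iB_i=-1$. So $K$ is w.h.p. in the Hamming ball of radius $N(\epsilon+\delta)$ about $K'$. This ball has at most $2^{Nf(\epsilon+\delta)}$ points. Hence $\mathbf{H}_1K$ identifies $K$ w.h.p., and Alice recovers $M$.

For secrecy, mark each index with $A_i=B_i=b\neq0$ independently with probability $\gamma_i/(2\Pr(A_i=B_i=b|\mathcal{G}))$. Give Eve $\mathcal{G}$, the marks and all unmarked pairs, which determine all $|A_i|$ and $|B_i|$. Given this information, the marked bits of $K$ are independent and uniform, and w.h.p. there are at least $N(\gamma-\delta)$ of them. For small $\delta$, this exceeds the total number of rows by an amount linear in $N$. So the marked columns of the two matrices, stacked, have full row rank w.h.p. In that event $(\mathbf{H}_1K,\mathbf{H}_2K)$ is exactly uniform, and Eve's data are independent of $M$.
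\end{IEEEproof}

\section{Threshold for Analog Channels}\label{sec:analog}

\begin{Theorem}\label{T2}
For the analog model of section \ref{sec:model},
\begin{equation}\label{eq:T2}
\Lambda^*=\begin{cases}4r,&P\geq t,\\ P+t,&P<t,\end{cases}\qquad\quad \Lambda_d^*=4t.
\end{equation}
At every budget below these thresholds, a positive rate is achieved by one packet of Gaussian probes, one public message from Alice and one reply from Bob.
\end{Theorem}

\subsection{Discussion of Theorem \ref{T2}}

Bob's noise does not appear in \eqref{eq:T2}, and no probing power lifts the threshold above $4t$. An Eve who can reach Bob with more than four times her own noise power, as normalized in section \ref{sec:model}, defeats every protocol with plain white noise.

The factor four has a simple origin. If Eve injects $w\sim\mathcal{N}(0,4t)$, she can compute $u=z+w/2$. Then $u-x=w/2+w_E$ and $y-u=w/2-w_E+w_B$ are independent. So Eve holds an \emph{exact} copy of an intermediate signal on the path from Alice to Bob, although she never learns the probes exactly.

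Example: Suppose that Eve's SNR is high and 20 dB above Bob's, so that $r\approx t=\sigma^2/100$. An injection that raises Bob's noise floor by about $0.04$ dB defeats STEEP. One that raises it by about $0.17$ dB defeats every protocol. The users may notice the rise, but they can then only give up.

The converse is an instance of the intrinsic-information argument of Maurer and Wolf \cite{MW}. The protocol keeps only samples near two opposite values, as Navascu\'es et al. \cite{Nav} do for a known Gaussian state, and it uses a random rotation, as is done against Gaussian jammers in \cite{HN}. The main step is to find one pair of sifting levels that works against every attack below the threshold.

\subsection{Proof of Theorem \ref{T2}}

We treat the three cases together. Let $c_0=0$ for a delayed Eve, and $c_0=\min\{1,2t/(P+t)\}$ otherwise. In every case the claimed threshold equals
\begin{equation}
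\Lambda_0=c_0^2P+(2-c_0)^2t.
\end{equation}

\subsubsection{Analysis of the attack}
Eve draws i.i.d. samples $w(k)\sim\mathcal{N}(0,4(1-c_0)t)$ and injects
\begin{equation}
j(k)=-c_0z(k)+w(k).
\end{equation}
This is $-c_0x(k)$ plus the fresh noise $w(k)-c_0w_E(k)$. Even for adaptive probes, the cross term in $\|\mathbf{j}\|^2$ is a martingale of variance $O(n)$. So the injected power is w.h.p. at most $c_0^2(P+t)+4(1-c_0)t+o(1)=\Lambda_0+o(1)$.

Dropping $k$, let $u=(1-c_0)z+w/2$. Then
\begin{align}
u&=(1-c_0)x+n_1,& n_1&=(1-c_0)w_E+w/2,\\
y&=u+n_2,& n_2&=w/2-w_E+w_B.
\end{align}
The covariance of $n_1$ and $n_2$ is $(1-c_0)t-(1-c_0)t=0$, so they are independent. We may therefore count all $n_1(k)$ as Alice's randomness, all $n_2(k)$ as Bob's, and each $u(k)$ as a public message from Alice. The whole protocol then becomes a public discussion. By (PD), Alice's data are independent of $M$ given $(\mathbf{u},F)$. Eve knows $(\mathbf{u},F)$, so she can sample Alice's data from their conditional distribution and decode as reliably as Alice. Hence no positive rate is achievable for $\Lambda>\Lambda_0$.

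\subsubsection{The protocol}
Now let $\Lambda<\Lambda_0$, and define
\begin{equation}
x_0=(2-c_0)t,\quad y_0=x_0+\sigma^2,\quad V=\sigma^2+x_0^2/t.
\end{equation}
Let $L$ be a large constant to be fixed later. Alice sends i.i.d. Gaussian probes. She then draws a uniformly distributed $n\times n$ orthogonal matrix $\mathbf{O}$. She sets $A_i$ to the sign of $(\mathbf{Ox})_i$ if $|(\mathbf{Ox})_i|\in[Lx_0,Lx_0+1]$, and to $0$ otherwise. She announces $\mathbf{O}$ and all $|A_i|$. Bob obtains $B_i$ from $\mathbf{Oy}$ in the same way with $y_0$ in place of $x_0$, and replies as in Lemma \ref{L1}.

\subsubsection{Analysis of an arbitrary injection}
Let $\mathcal{G}$ consist of $\mathbf{O}$ and Eve's data from the probing. By \eqref{eq:Delta}, the pairs $((\mathbf{Ox})_i,(\mathbf{Oy})_i)$ are independent given $\mathcal{G}$, with distributions $\mathcal{N}(\mathbf{e}_i,\boldsymbol{\Gamma})$. Here
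\begin{equation}
\boldsymbol{\Gamma}=\begin{bmatrix}r&r\\ r&r+\sigma^2\end{bmatrix},
\end{equation}
and $\mathbf{e}_i^T$ is row $i$ of $\mathbf{OE}$ with $\mathbf{E}=[\kappa\mathbf{z},\ \kappa\mathbf{z}+\mathbf{j}]$. So $\epsilon_i=\psi_1(\mathbf{e}_i)$ and $\gamma_i=\psi_2(\mathbf{e}_i)$ for two fixed functions. These are bounded and Lipschitz because $\boldsymbol{\Gamma}$ is nonsingular.

Write $\mathbf{j}=-c\mathbf{z}+\mathbf{j}_\perp$ with $\mathbf{j}_\perp$ orthogonal to $\mathbf{z}$, and let $v=\|\mathbf{j}_\perp\|^2/n$. The budget gives $c^2\|\mathbf{z}\|^2/n+v\leq\Lambda$, and $\|\mathbf{z}\|^2/n\to P+t$. Hence $\mathbf{G}=\mathbf{E}^T\mathbf{E}/n$ approaches, in probability, the compact set $\mathcal{K}$ of matrices
\begin{equation}\label{eq:K}
(P+t)\begin{bmatrix}\kappa\\ \kappa-c\end{bmatrix}\begin{bmatrix}\kappa&\kappa-c\end{bmatrix}+\begin{bmatrix}0&0\\0&v\end{bmatrix}
\end{equation}
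with $v\geq0$ and $c^2(P+t)+v\leq\Lambda$. For a delayed Eve, $\mathbb{E}\{(\mathbf{z}^T\mathbf{j})^2\}=(P+t)\mathbb{E}\{\|\mathbf{j}\|^2\}=O(n)$. So $c\to0$ in that case, and we restrict $\mathcal{K}$ to $c=0$.

Let $\mathbf{g}_i$ be i.i.d. $\mathcal{N}(0,\mathbf{I}_2)$, and let $\mathbf{Q}=\frac1n\sum_i\mathbf{g}_i\mathbf{g}_i^T$. Given $\mathbf{E}$, the family $\{\mathbf{e}_i\}$ is distributed as $\{\mathbf{G}^{1/2}\mathbf{Q}^{-1/2}\mathbf{g}_i\}$, since both form rotation-invariant $n\times2$ matrices with Gram matrix $n\mathbf{G}$. As $\mathbf{Q}\to\mathbf{I}_2$, the Lipschitz property and Chebyshev's inequality give
\begin{equation}
\frac1n\sum_i\psi_l(\mathbf{e}_i)-\bar\psi_l(\mathbf{G})\to0,\qquad l=1,2,
\end{equation}
in probability. Here $\bar\psi_l(\mathbf{G})$ is the mean of $\psi_l$ under $\mathcal{N}(0,\mathbf{G})$, which is positive and continuous in $\mathbf{G}$. So the two averages in Lemma \ref{L1} are bounded as required by
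\begin{equation}
\epsilon=2\max_{\mathcal{K}}\bar\psi_1,\qquad \gamma=\tfrac12\min_{\mathcal{K}}\bar\psi_2.
\end{equation}

\subsubsection{Analysis of $\gamma$}
For $\mathbf{v}_+=[x_0,y_0]^T$, using $1/r=1/P+1/t$,
\begin{equation}
\mathbf{v}_+^T\boldsymbol{\Gamma}^{-1}\mathbf{v}_+=\frac{x_0^2}{r}+\frac{(y_0-x_0)^2}{\sigma^2}=\frac{x_0^2}{P}+V.
\end{equation}
The events $A_i=B_i=\pm1$ are unit squares with a corner at $\pm L\mathbf{v}_+$. For $\|\mathbf{e}\|\leq1$, the logarithm of the density of $\mathcal{N}(\mathbf{e},\boldsymbol{\Gamma})$ on both squares is $-\frac{L^2}{2}\mathbf{v}_+^T\boldsymbol{\Gamma}^{-1}\mathbf{v}_++O(L)$. The probability of $\|\mathbf{e}\|\leq1$ under $\mathcal{N}(0,\mathbf{G})$ is bounded away from zero on $\mathcal{K}$. Therefore
\begin{equation}\label{eq:gam}
\ln\gamma\geq-\frac{L^2}{2}\Big(\frac{x_0^2}{P}+V\Big)-O(L).
\end{equation}

\subsubsection{Analysis of $\epsilon$}
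Let $\mathbf{G}$ be as in \eqref{eq:K}, $\boldsymbol{\Sigma}=\mathbf{G}+\boldsymbol{\Gamma}$ and $\mathbf{v}_-=[x_0,-y_0]^T$. Then $\bar\psi_1(\mathbf{G})$ is the probability under $\mathcal{N}(0,\boldsymbol{\Sigma})$ of two unit squares with a corner at $\pm L\mathbf{v}_-$. The matrix $\boldsymbol{\Sigma}$ is the covariance of $X\sim\mathcal{N}(0,P)$ and $(1-c)X+W$, where $W$ is independent of $X$ and has variance
\begin{equation}\label{eq:tau}
\tau=\sigma^2+v+c^2t\leq\sigma^2+\Lambda-c^2P.
\end{equation}
Since $y_0+(1-c)x_0=V+(c_0-c)x_0$,
\begin{align}\label{eq:quad}
\mathbf{v}_-^T\boldsymbol{\Sigma}^{-1}\mathbf{v}_-&=\frac{x_0^2}{P}+\frac{(V+(c_0-c)x_0)^2}{\tau}\notag\\
&\geq\frac{x_0^2}{P}+V\,\frac{V+2(c_0-c)x_0}{\tau}.
\end{align}
By \eqref{eq:tau},
\begin{align}\label{eq:margin}
&V+2(c_0-c)x_0-\tau\notag\\
&\geq(2-c_0)^2t+2(c_0-c)x_0+c^2P-\Lambda\notag\\
&=\Lambda_0-\Lambda+(c-c_0)^2P+2(c-c_0)(c_0P-x_0).
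\end{align}
The last term is nonnegative in each of the three cases:
\begin{itemize}
\item For a delayed Eve, $c=c_0=0$.
\item Otherwise, if $P\geq t$, then $c_0P=x_0=2r$.
\item Otherwise $P<t$ and $c_0=1$. Then $c_0P-x_0=P-t<0$, and $c<1$ because $c^2(P+t)\leq\Lambda<P+t$.
\end{itemize}
Let $g=V(\Lambda_0-\Lambda)/(\sigma^2+\Lambda)>0$. It follows from \eqref{eq:tau}--\eqref{eq:margin} that $\mathbf{v}_-^T\boldsymbol{\Sigma}^{-1}\mathbf{v}_-\geq x_0^2/P+V+g$ on all of $\mathcal{K}$. Since $\boldsymbol{\Sigma}^{-1}\preceq\boldsymbol{\Gamma}^{-1}$, the remaining terms in the logarithm of the density are $O(L)$ uniformly. Hence
\begin{equation}\label{eq:eps}
\ln\epsilon\leq-\frac{L^2}{2}\Big(\frac{x_0^2}{P}+V+g\Big)+O(L).
\end{equation}

\subsubsection{Final comparison}
We have $f(\epsilon)\leq\epsilon\log(e/\epsilon)$, and the right side increases on $(0,1)$. By \eqref{eq:gam} and \eqref{eq:eps}, both $\epsilon$ and $f(\epsilon)/\gamma$ tend to zero as $L\to\infty$. Fix $L$ so that $\epsilon<\frac12$ and $f(\epsilon)<\gamma$. Lemma \ref{L1} now gives a positive rate, which proves Theorem \ref{T2}.

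\subsection{A remark on implementation}
The protocol was chosen to locate the threshold, and neither its rate nor its complexity has been optimized. As $\Lambda$ approaches the threshold, the level $L$ given by the proof grows and very few samples are kept. For $\Lambda<r$, STEEP already provides the explicit rate in \eqref{eq:rates}.

\section{Threshold for Digital Channels}\label{sec:digital}

It is convenient to express a flip rate $\lambda$ by its odds $\omega=\lambda/(1-\lambda)$. Let
\begin{equation}
\ell=\frac{p}{1-p},\qquad\beta=1-2p,\qquad d=4q(1-q).
\end{equation}

\begin{Theorem}\label{T3}
For the digital model of section \ref{sec:model}, let $\omega_L$ and $\omega_U$ be the positive solutions of
\begin{align}
\beta^2\omega_L^2+(1-\beta^2)\omega_L&=d,\label{eq:wL}\\
\omega_U^2+(1-d)\ell\,\omega_U&=d.\label{eq:wU}
\end{align}
Then
\begin{equation}\label{eq:T3}
\omega_L\leq\frac{\Lambda^*}{1-\Lambda^*}\leq\omega_U\leq4\omega_L.
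\end{equation}
For $p=0$, both bounds equal $\sqrt d$. For every fixed $p\in(0,\frac12)$,
\begin{equation}\label{eq:lim}
\lim_{q\to0}\frac{\Lambda^*}{q}=\frac{4(1-p)}{p}.
\end{equation}
The lower bounds need only one packet of uniform probes, one public message from Alice and one reply from Bob.
\end{Theorem}

\subsection{Discussion of Theorem \ref{T3}}

Since $\Lambda_1^*=q$, \eqref{eq:lim} is the gain of the extra message over STEEP when Eve's receiver is very good. It is $36$ for $p=0.1$. It tends to the analog value $4$ as $p\to\frac12$, where both $\omega_L$ and $\omega_U$ tend to $d$. Unlike the analog threshold, the digital one depends strongly on Bob's noise. It is of order $\sqrt q$ for $p=0$, but of order $q$ for any fixed $p>0$. For $p=0$ and i.i.d. flips, the condition $\omega<\sqrt d$ is the one found by Gisin and Wolf \cite{GW}.

The argument used for the analog converse cannot prove \eqref{eq:T3}. Take $p>0$, uniform probes, and i.i.d. flips with $\omega_U\leq\omega<\sqrt d$. Suppose that some processing of Eve's sample $(z,j)$ made $x$ and $y$ conditionally independent. It would do the same for $x$ and $xj$, because Bob's channel matrix is invertible. That would rule out secrecy for $p=0$, contrary to the theorem. So secrecy vanishes here although Eve cannot decouple the users. This is the phenomenon of bound information, whose existence was shown by Pauwels, Gisin and Renner \cite{PGR}.

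As in \cite{GA,PGR}, we instead compare Eve with a fictitious observer who does decouple the users. The comparison uses the $\chi^2$ criterion for less noisy channels \cite{MP} and a second-moment bound. A related moment comparison appears in \cite{SBE}. The protocol uses the swapped blocks of \cite{OW,GGK}.

\subsection{Proof of Theorem \ref{T3}}

\subsubsection{Analysis of the attack}
Eve flips bits independently with odds $\omega=\omega_U<1$. This meets any larger budget w.h.p.

We may assume that all probes are uniform and are sent before any discussion. Indeed, Alice can send uniform $x^\circ(k)$ at the start, and announce $x(k)x^\circ(k)$ when the protocol calls for $x(k)$. Bob and Eve multiply their samples by the announcement, which reproduces the protocol. The announcements are uniform and independent of all variables of the original protocol, so they tell Eve nothing about $M$.

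The samples $(x,y,e)$ with $e=(z,j)$ are now i.i.d. To each we adjoin, independently, a variable $u\in\{\pm1\}$ with
\begin{equation}
\mathbb{E}\{u|x,y,e\}=\sqrt{1-\omega^2}\;x\,1\{j=1\}.
\end{equation}
Given $u$, the joint distribution of $x$ and $xj$ is proportional to
\begin{equation}
\begin{bmatrix}1+u\sqrt{1-\omega^2}&\omega\\ \omega&1-u\sqrt{1-\omega^2}\end{bmatrix},
\end{equation}
which has rank one. So $x$ and $y$ are independent given $u$. By (PD), Alice's final data set $\mathcal{A}$ satisfies
\begin{equation}\label{eq:AU}
I(M;\mathcal{A})\leq I(M;\mathbf{u},F).
\end{equation}

Next consider Eve's statistic
\begin{equation}
T=\sqrt{\frac{1-\omega^2}{1-d}}\;z\,1\{j=1\}.
\end{equation}
Since $\sqrt{1-d}=1-2q$, we have $\mathbb{E}\{T|x,y\}=\mathbb{E}\{u|x,y\}$. The probability of $j=1$ given $(x,y)$ is $1/(1+\omega\ell)$ if $x=y$, and is the smaller number $\ell/(\ell+\omega)$ otherwise. By \eqref{eq:wU},
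\begin{equation}\label{eq:Tsq}
\mathbb{E}\{T^2|x,y\}\leq\frac{1-\omega^2}{(1-d)(1+\omega\ell)}=1.
\end{equation}

Regard $e$ and $u$ as the outputs of two channels with input $(x,y)$. Take any two input distributions $\pi_0$ and $\pi_1$. Under the input $(1-\theta)\pi_0+\theta\pi_1$, let $Q_\theta^e$ and $Q_\theta^u$ be the output distributions, and let $m_\theta$ be the common mean of $T$ and $u$. For either channel and $0<\theta<1$, let $J(\theta)=\sum(Q_1-Q_0)^2/Q_\theta$. The Cauchy--Schwarz inequality and \eqref{eq:Tsq} give
\begin{equation}
(m_1-m_0)^2\leq\mathrm{Var}_\theta(T)J^e(\theta)\leq(1-m_\theta^2)J^e(\theta).
\end{equation}
Since $u$ is binary, $J^u(\theta)=(m_1-m_0)^2/(1-m_\theta^2)\leq J^e(\theta)$. By Taylor's formula, the relative entropy in nats is $D(Q_1\|Q_0)=\int_0^1(1-\theta)J(\theta)d\theta$. Hence
\begin{equation}\label{eq:ln}
D(Q_1^u\|Q_0^u)\leq D(Q_1^e\|Q_0^e).
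\end{equation}

Let $W_k=(F,e(1),\cdots,e(k-1),u(k+1),\cdots,u(n))$. Given $(x(k),y(k))$, the pair $(e(k),u(k))$ is independent of $(M,W_k)$. Apply \eqref{eq:ln} with $\pi_1$ and $\pi_0$ equal to the distributions of $(x(k),y(k))$ given $(M,W_k)$ and given $W_k$. Averaging yields $I(M;u(k)|W_k)\leq I(M;e(k)|W_k)$. Replacing $u(k)$ by $e(k)$ for $k=1,\cdots,n$ in turn, we obtain from \eqref{eq:AU}
\begin{equation}
I(M;\mathcal{A})\leq I(M;\mathcal{E}).
\end{equation}
For a single bit $M$, reliability sends the left side to one and secrecy sends the right side to zero. This contradiction proves $\Lambda^*/(1-\Lambda^*)\leq\omega_U$.

\subsubsection{A sufficient condition}
Let $0<\Lambda<\frac12$. Consider one sample with uniform $x$, and with $j=-1$ independently with probability $\Lambda$. For functions $a_1,a_2,b_1,b_2$ from $\{\pm1\}$ to $[0,1]$, let
\begin{equation}
\mu_{il}(e)=\mathbb{E}\{a_i(x)b_l(y)1\{(z,j)=e\}\}
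\end{equation}
and $\mu_{il}=\sum_e\mu_{il}(e)$. We show that a positive rate is achievable at budget $\Lambda$, against all attacks, if
\begin{equation}\label{eq:crit}
\Phi\doteq\sum_e\sqrt{\mu_{11}(e)\mu_{22}(e)}>\sqrt{\mu_{12}\mu_{21}}.
\end{equation}

Alice sends uniform probes. She then announces a uniform sign vector, which multiplies $\mathbf{x}$, $\mathbf{y}$ and $\mathbf{z}$, and a uniform permutation of the positions. She also reveals the first $\lceil\sqrt n\rceil$ permuted probes. From these Bob obtains a consistent estimate $\hat\lambda\in[0,\Lambda]$ of the fraction of bits that Eve flipped, which is possible because $p<\frac12$. He flips each remaining bit independently with probability $(\Lambda-\hat\lambda)/(1-2\hat\lambda)$, and we absorb his flips into $\mathbf{j}$.

Let $\mathcal{G}$ consist of Eve's data, the sign vector, the permutation, both users' revealed-position samples and Bob's flips. On the remaining positions, $x=zw_E$ and $y=xjw_B$, with noises independent of $\mathcal{G}$. There, $\mathbf{z}$ is uniform and independent of $\mathbf{j}$. Also $\mathbf{j}$ is uniformly arranged given its fraction of flips, and that fraction tends to $\Lambda$ in probability. Cut these positions into blocks of a fixed length $2m$. By Chebyshev's inequality, the empirical distribution of the block labels $\mathbf{e}=(e_1,\cdots,e_{2m})$ converges in probability to that of $2m$ i.i.d. samples.

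In each block, Alice sets $A=1$ with probability
\begin{equation}
\frac12\prod_{k\leq m}a_1(x_k)\prod_{k>m}a_2(x_k).
\end{equation}
She sets $A=-1$ with the probability obtained by exchanging $a_1$ and $a_2$, and $A=0$ otherwise. She includes all $|A|$ in her announcement. Bob obtains $B$ in the same way from $b_1$, $b_2$ and his samples. The two averages in Lemma \ref{L1} converge to
\begin{equation}
\bar\epsilon=\tfrac12(\mu_{12}\mu_{21})^m,\quad \bar\gamma=\tfrac12\sum_{\mathbf{e}}\min\{\nu_+(\mathbf{e}),\nu_-(\mathbf{e})\}.
\end{equation}
Here $\nu_+(\mathbf{e})=\prod_{k\leq m}\mu_{11}(e_k)\prod_{k>m}\mu_{22}(e_k)$, and $\nu_-$ has $\mu_{11}$ and $\mu_{22}$ exchanged.

Where both are positive, the minimum equals $\sqrt{\nu_+\nu_-}\exp(-\frac12|\ln(\nu_+/\nu_-)|)$. Under the i.i.d. distribution $\sqrt{\nu_+\nu_-}/\Phi^{2m}$, the log-ratio has mean zero and variance $O(m)$. Jensen's inequality gives $\bar\gamma\geq\frac12\Phi^{2m}\exp(-O(\sqrt m))$. By \eqref{eq:crit}, both $\bar\epsilon$ and $f(\bar\epsilon)/\bar\gamma$ tend to zero as $m\to\infty$. For a large fixed $m$, Lemma \ref{L1} applies with $\epsilon$ slightly above $\bar\epsilon$ and $\gamma$ slightly below $\bar\gamma$.

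\subsubsection{Analysis of $\omega_L$}
From here on, $\omega=\Lambda/(1-\Lambda)$. Take $a_{1,2}(x)=(1\pm\beta x)/2$ and $b_{1,2}(y)=(1\pm y)/2$. Using $\mathbb{E}\{y|x,j\}=\beta xj$ and $\mathbb{E}\{x|z\}=\sqrt{1-d}\,z$, we find
\begin{align}
4\Phi&=(1-\Lambda)\sqrt{(1-\beta^2)^2+4\beta^2d}+\Lambda(1-\beta^2),\\
4\mu_{12}&=4\mu_{21}=(1-\Lambda)(1-\beta^2)+\Lambda(1+\beta^2).
\end{align}
So \eqref{eq:crit} reads $\sqrt{(1-\beta^2)^2+4\beta^2d}>1-\beta^2+2\omega\beta^2$. After squaring, this is $\beta^2\omega^2+(1-\beta^2)\omega<d$, i.e., $\omega<\omega_L$.

To compare the bounds, write \eqref{eq:wU} as $d=(\omega_U^2+\ell\omega_U)/(1+\ell\omega_U)$, and note that $1-\beta^2=4\ell/(1+\ell)^2$. Since $\omega_U<1$ and $\ell<1$,
\begin{equation}
\beta^2\Big(\frac{\omega_U}{4}\Big)^2+(1-\beta^2)\frac{\omega_U}{4}\leq\frac{\omega_U^2}{16}+\frac{\ell\omega_U}{(1+\ell)^2}\leq d.
\end{equation}
Hence $\omega_U\leq4\omega_L$, and \eqref{eq:T3} holds.

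\subsubsection{Analysis of small $q$}
Fix $p>0$. By \eqref{eq:wU}, $\omega_U\leq d/((1-d)\ell)$, so $\limsup_{q\to0}\Lambda^*/q\leq4/\ell$. The matching lower bound needs asymmetric functions, which we list by their values at $(+1,-1)$. Fix $\rho\in(1,1/\ell)$ and take
\begin{equation}
a_1=(1,\delta),\quad a_2=(1,0),\quad b_1=(1,b),\quad b_2=(1,0).
\end{equation}
Here $\delta=q(\rho^2-1)/((1-q)\rho\ell)$, which is at most one for small $q$, and $b\in(0,1)$ solves $(p+(1-p)b)/(1-p+pb)=\rho\ell$. Averaged over $w_B$, the functions $b_1$ and $b_2$ become proportional to $(1,\rho\ell)$ and $(1,\ell)$ as functions of $xj$.

Condition \eqref{eq:crit} is unchanged by scaling any of the four functions, or by scaling the probability measure. So we may use these two vectors and give each pair $(x,j)$ the weight $1$ if $j=1$ and $\omega$ if $j=-1$. With $\bar q=1-q$, this gives
\begin{equation}
\begin{array}{c|c|c}
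(z,j)&\mu_{11}(e)&\mu_{22}(e)\\ \hline
(+,+)&\bar q+q\delta\rho\ell&\bar q\\
(-,+)&q+\bar q\delta\rho\ell=q\rho^2&q\\
(+,-)&\omega(\bar q\rho\ell+q\delta)&\omega\bar q\ell\\
(-,-)&\omega(q\rho\ell+\bar q\delta)&\omega q\ell
\end{array}
\end{equation}
Thus $\Phi\geq\bar q+q\rho+\omega\ell\sqrt\rho$. Also $\mu_{12}=1+\omega\ell+\delta(\omega+\ell)$ and $\mu_{21}=1+\omega\rho\ell$. For $\omega=Cq/\ell$ with a constant $C>0$,
\begin{align}
&\Phi-\frac{\mu_{12}+\mu_{21}}{2}\notag\\
&\geq q\Big(\rho-1-\frac{\rho^2-1}{2\rho}-\frac C2(\sqrt\rho-1)^2\Big)-O(q^2)\notag\\
&=\frac q2(\sqrt\rho-1)^2\Big(\frac{(\sqrt\rho+1)^2}{\rho}-C\Big)-O(q^2).
\end{align}
For any $C<4$, the last bracket is positive when $\rho$ is close enough to one. By the inequality of arithmetic and geometric means, \eqref{eq:crit} then holds for all small $q$. So $\liminf_{q\to0}\Lambda^*/q\geq4/\ell$, which gives \eqref{eq:lim} and proves Theorem \ref{T3}.

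\section{Conclusion}

Eve's uncertainty about the probes, which gives STEEP its secrecy rate, also sets the amount of injection she needs to remove that secrecy. For one-way probing over static scalar Gaussian or binary symmetric channels, no one-round-trip protocol has a higher injection threshold than STEEP. In the Gaussian case, one more public message attains the exact threshold of all interactive protocols, which is four times higher when Eve's SNR is at least one. In the binary case, the gain tends to $4(1-p)/p$ as Eve's error rate vanishes with $p>0$ fixed. The exact binary threshold for general $p$ and $q$, and the optimal secrecy rates below the thresholds, are not determined here.

\begin{thebibliography}{99}

\bibitem{Wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, 1975.

\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, 1978.

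\bibitem{Maurer} U. M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.

\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography, Part I: Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.

\bibitem{Hua} Y. Hua, ``Secret-message transmission by echoing encrypted probes --- STEEP,'' arXiv:2309.14529, 2023.

\bibitem{HV} M. Hayashi and \'A. V\'azquez-Castro, ``Two-way physical layer security protocol for Gaussian channels,'' \emph{IEEE Trans. Commun.}, vol. 68, 2020.

\bibitem{Hayashi} M. Hayashi, ``Quantum-inspired secure wireless communication protocol under spatial and local Gaussian noise assumptions,'' arXiv:1604.00635.

\bibitem{RH} M. S. Rahman and Y. Hua, ``Investigation of STEEP for secure communications over SIMO and MISO channels subject to full-duplex jamming and eavesdropping,'' arXiv:2607.19729, 2026.

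\bibitem{GW} N. Gisin and S. Wolf, ``Quantum cryptography on noisy channels: Quantum versus classical key-agreement protocols,'' \emph{Phys. Rev. Lett.}, vol. 83, 1999.

\bibitem{Nav} M. Navascu\'es, J. Bae, J. I. Cirac, M. Lewenstein, A. Sanpera, and A. Ac\'in, ``Key distillation from Gaussian states by Gaussian operations,'' arXiv:quant-ph/0405047, 2004.

\bibitem{CN} I. Csisz\'ar and P. Narayan, ``The capacity of the arbitrarily varying channel revisited: Positivity, constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, 1988.

\bibitem{HanVerdu} T. S. Han and S. Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.

\bibitem{Cuff} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.

\bibitem{MW} U. M. Maurer and S. Wolf, ``Unconditionally secure key agreement and the intrinsic conditional information,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.

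\bibitem{HN} B. Hughes and P. Narayan, ``Gaussian arbitrarily varying channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 33, 1987.

\bibitem{PGR} J. Pauwels, N. Gisin, and R. Renner, ``Bipartite bound information exists,'' arXiv:2607.25838, 2026.

\bibitem{GA} A. A. Gohari and V. Anantharam, ``Information-theoretic key agreement of multiple terminals, Part I,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.

\bibitem{MP} A. Makur and Y. Polyanskiy, ``Comparison of channels: Criteria for domination by a symmetric channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.

\bibitem{SBE} S. Sun, D. Bhatti, and D. Elkouss, ``Existence of bound secrecy in quantum key distribution,'' arXiv:2611.37185, 2026.

\bibitem{OW} A. Orlitsky and A. Wigderson, ``Secrecy enhancement via public discussion,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 1993.

\bibitem{GGK} A. Gohari, O. G\"unl\"u, and G. Kramer, ``Coding for positive rate in the source model key agreement problem,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.

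\end{thebibliography}

\end{document}
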